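# Density Bounds and Blow-Up for Dissipative Network Flows with Uncertain Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider friction-dominated flow of a compressible commodity through a network with multiplicative nodal compressors. The mass flux is proportional to the signed power $\sigma\in(0,1]$ of the gradient of $\rho^m$, where $\rho$ is the density and $m>1$. This covers laminar and turbulent gas flow. Uncertain injections in such systems are known to be bracketed by two extreme scenarios. We ask what happens when the compression ratios are uncertain instead, and vary within fixed intervals with no limit on their rate. At each node where two or more independently actuated groups of pipes meet, we determine exactly which densities can be approached in arbitrarily short time. If $\sigma=1$ or there are only two groups, the sole obstruction beyond the ratio limits is that a weighted $\ell^{(m+1)/2}$ norm of these densities cannot exceed its initial value. The density near such a node then has an upper bound that is independent of the compressor protocol. If $\sigma<1$ and there are three or more groups, there is no further obstruction, and an arbitrarily small continuous perturbation of the ratios causes blow-up in finite time. In both cases such a perturbation can drive the density arbitrarily close to vacuum.

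## I. Introduction

Transport networks for natural gas must keep the density within strict limits while the withdrawals are only partly known. Monotonicity makes this problem tractable. Following the steady-state analysis in [1], Zlotnik, Misra, Vuffray and Chertkov [2] showed that nodal densities in a discretized dissipative network increase with the injections. A compressor protocol is therefore feasible for a whole interval of injection profiles once it is feasible for the two extreme ones. The corresponding property of the partial differential equations (PDEs), assuming well-posedness, is established in [3], [4].

These results compare flows that are driven by the same actuator law. It is natural to ask what remains if each compression ratio is also known only to lie in an interval. Order preservation is lost, because raising a ratio fills one pipe and drains another. One might still expect a small tolerance in the ratios to produce a small, or at least a bounded, change in the densities.

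We are not aware of earlier results on this question for nonlinear flows. Mazón and Toledo [5] prove well-posedness for doubly nonlinear diffusion on metric graphs, with a potential that is continuous at the nodes and no time-dependent compression. Linear diffusions with time-dependent transmission conditions are treated in [6], [7]. Baker et al. [8] caution against rapid compressor action on the basis of a linearized frequency response.

In this manuscript we answer the question for the flux law $\phi=-\kappa|\partial_x\rho^m|^{\sigma}\operatorname{sgn}(\partial_x\rho)$ with $m>1$ and $0<\sigma\le1$. The ratios are confined to intervals, but their rates and the direction of flow are unrestricted. A *port* is a group of pipes that share one ratio at a node. We call a node *pumping* if $\sigma<1$ and it has at least three ports. We prove the following.

1. Near a non-pumping node, the density is bounded in terms of the initial density, the total mass and the largest injection. The constant does not depend on the protocol or the time horizon (Theorem 4).
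2. At a non-pumping node with at least two ports, a vector $b$ of port densities allowed by the ratio limits can be approached in arbitrarily short time if and only if $\sum_k\mu_kb_k^{(m+1)/2}$ does not exceed its initial value. The weights $\mu_k$ are explicit. At a pumping node every allowed vector can be approached (Theorem 8).
3. A continuous protocol that is arbitrarily close to a constant one can give $\liminf\rho=0$ in finite time at any node with at least two ports. At a pumping node it can also give $\limsup\rho=\infty$ (Theorem 9).

The upper bound comes from a maximum principle for the mass near a node, with one space variable for each port. It combines the ideas of mass comparison [9] and of multi-point maximum principles [10]. The constructions concatenate classical self-similar sorption profiles [11], [12] in closed loops, as in geometric control. The asymmetry between sorption and desorption that they exploit is well known [11], and we prove the quantitative form that we need.

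Section II formulates the model, and Section III treats protocols of bounded variation. Section IV proves the maximum principle, and Section V determines the reachable densities. Section VI draws consequences for robust control, and Section VII concludes.

## II. Dissipative Flows with Uncertain Actuation

Write $[s]^\gamma=|s|^\gamma\operatorname{sgn}s$. Fix $m>1$ and $0<\sigma\le1$, and set
$$p=1+\sigma,\qquad r=\frac{m+1}{2},\qquad r'=\frac{r}{r-1},\qquad \theta=\frac{2\sigma}{1+\sigma}.$$
The network is a finite metric graph without loops or isolated nodes. On each edge $e$,
$$\partial_t\rho_e+\partial_x\phi_e=0,\qquad \phi_e=-\kappa_e[\partial_x\rho_e^m]^\sigma,\qquad \kappa_e>0 .$$
This is the model of [2] with dissipation function $f_e(t,u,v)=\kappa_e[mu^{m-1}v]^\sigma$. An isothermal ideal gas has $m=2$, with $\sigma=1$ for laminar friction and $\sigma=1/2$ for turbulent friction.

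We measure length on $e$ in units of $w_e=\kappa_e^{1/p}$. The mass element becomes $w_e\,dx$, the flux becomes $-w_e[\partial_x\rho_e^m]^\sigma$, and
$$\partial_t\rho_e=\partial_x[\partial_x\rho_e^m]^\sigma. \tag{1}$$
Integrals over the network are taken with respect to $w_e\,dx$. The shortest edge length is denoted by $\ell$.

When a node $j$ is under discussion, $x$ is the distance from $j$, and we usually omit the index $j$. The edges at $j$ are partitioned into *ports* $P_1,\dots,P_d$. The nodal conditions are
$$-\sum_e w_e[\partial_x\rho_e^m]^\sigma(t,0)=q_j(t), \tag{2}$$
$$\rho_e(t,0)=a_k(t):=\alpha_k(t)\rho_j(t),\qquad e\in P_k. \tag{3}$$
Here $q_j\in C^1([0,T])$ is the injection, $\rho_j$ is the internal nodal density, and $\alpha_k$ is a compression ratio. In the setting of [2], each actuated edge is a port, and the remaining edges form one port with ratio $1$.

At each node the vector $\alpha$ lies in a box $\mathcal A=\prod_k[\alpha_k^{\min},\alpha_k^{\max}]\subset(0,\infty)^d$, in which at most one of the intervals is a single point. The vector $a$ of port densities therefore lies in the convex cone
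$$\mathcal K=\{\lambda\alpha:\lambda>0,\ \alpha\in\mathcal A\},$$
which has nonempty interior. The initial density $\rho^0$ is positive, belongs to $W^{1,p}$ on each edge, and satisfies (3) with given ratios $\alpha^0\in\mathcal A$. Its vector of port densities is $a^0$.

**Definition 1 (Protocols and solutions).** A protocol is *admissible* if, at every node, $\alpha$ is a $C^\infty$ function with values in $\mathcal A$ and $\alpha(0)=\alpha^0$. A *solution* on $[0,\tau]$ is a function $\rho$ that is positive and continuous on $[0,\tau]$ times each closed edge, has $\rho\in L^\infty(0,\tau;W^{1,p})$ and $\partial_t\rho\in L^2$, and satisfies (1)–(3) and $\rho(0)=\rho^0$.

For almost every $t$, the flux of a solution belongs to $H^1$ on each edge. Hence $\rho_e(t,\cdot)$ is $C^1$ up to the nodes, and (2) is meaningful. Supersolutions and subsolutions have the same regularity, including that of the flux. They satisfy (3), and they satisfy (1) and (2) with $\ge$ and $\le$, respectively.

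**Definition 2 (Pumping nodes and nodal norms).** A node is *pumping* if $\sigma<1$ and $d\ge3$. At any node we put $\bar w_k=\sum_{e\in P_k}w_e$ and $\mu_k=\bar w_k^{1/\theta}$. On $[0,\infty)^d$ we define
$$N(a)=\Big(\sum_k\mu_ka_k^r\Big)^{1/r},\qquad N^*(z)=\Big(\sum_k\mu_kz_k^{r'}\Big)^{1/r'}.$$
These norms are dual for the pairing $\sum_k\mu_ka_kz_k$.

## III. Protocols of Bounded Variation

We begin with an integral form of the order property in [2]–[4].

**Proposition 1 (Comparison).** *Let $\rho$ be a subsolution and $\tilde\rho$ a supersolution for the same protocol. Then $\int(\rho-\tilde\rho)^+$ is nonincreasing in time. The same holds on a piece of the network, provided $\rho\le\tilde\rho$ at the points where the piece is cut off.*

*Proof:* For almost every $t$, the derivative is the integral of $\partial_t(\rho-\tilde\rho)$ over $\{\rho>\tilde\rho\}$. On each component of this set within an edge, the integral is at most the increment of $w_e([\partial_x\rho^m]^\sigma-[\partial_x\tilde\rho^m]^\sigma)$. An endpoint where $\rho=\tilde\rho$ contributes a nonpositive amount, because $[\cdot]^\sigma$ is increasing. Any other endpoint is a node. By (3), $\rho>\tilde\rho$ at that node on all of its edges, and by (2) their contributions have a nonpositive sum. $\square$

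We call a positive $C^1$ function $Z$ a *profile* if $[Z']^\sigma$ is Lipschitz. A positive piecewise affine function can be made into a profile by rounding its corners on arbitrarily short intervals.

**Proposition 2 (Existence and localization).** *For every $V>0$ there is $C>0$ with the following property. Given $\varepsilon,\delta>0$, there is $t_0>0$ such that every admissible protocol with $\sum_k\int|\dot\alpha_k|/\alpha_k\,dt\le V$ at each node has a unique solution on $[0,t_0]$. It satisfies $C^{-1}\le\rho\le C$ everywhere, and $|\rho-\rho^0|\le\varepsilon$ at distance at least $\delta$ from the nodes.*

*Proof:* Uniqueness follows from Proposition 1.

*Barriers.* Let $v^0=(\rho^0)^m$. Choose $M$ such that $w_e(M/3)^\sigma\ge\max_{j,t}|q_j|$ for all $e$. Take profiles with
$$\tfrac14\min v^0\le Z^-\le v^0\le Z^+\le4\max v^0$$
that are as close to $v^0$ as we wish at distance at least $\delta$ from the nodes. We also require that $Z^\pm(x)=2^{\pm1}v^0(0)\mp Mx$ on a short interval next to each node. Let $\zeta$ be a smooth nonincreasing cutoff supported in that interval, with $\zeta(0)=1$. Near each node, on the edges of $P_k$, define
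$$\lambda^\pm(t)=2^{\pm1/m}\rho_j(0)\exp\Big(\pm\sum_l\int_0^t\frac{|\dot\alpha_l|}{\alpha_l}\Big),$$
$$v^\pm=\exp(\pm\gamma t)\Big(Z^\pm+\big((\lambda^\pm\alpha_k)^m-Z^\pm(0)\big)\zeta\Big).$$
Elsewhere let $v^\pm=\exp(\pm\gamma t)Z^\pm$. We restrict time to $\gamma t\le1$.

The coefficient of $\zeta$ vanishes at $t=0$. It is nondecreasing for $v^+$ and nonincreasing for $v^-$. Thus $\mp\partial_xv^\pm\ge M/3$ on the support of $\zeta$. It follows that $\rho^\pm=(v^\pm)^{1/m}$ satisfy (3) and the required inequalities in (2). They lie between positive constants that depend only on $\rho^0$ and $V$.

The functions $[\partial_xv^\pm]^\sigma$ are Lipschitz in $x$, uniformly in $\gamma$ and in the protocol, while $\pm\partial_t\rho^\pm\ge\gamma\rho^\pm/m$. For large $\gamma$, therefore, $\rho^+$ is a supersolution and $\rho^-$ is a subsolution. For small $t_0$ they give the stated bounds.

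*Existence.* Let $\beta$ be a smooth function on $\mathbb R$ whose derivative lies between positive constants, with $\beta(v)=v^{1/m}$ on an interval containing the values of $v^\pm$. Let $\omega(t,\cdot)$ be affine on each edge, with end values $\alpha_k(t)^{-m}$. For $v=\rho^m$, condition (3) says that $u=\omega v$ is continuous at the nodes. We seek $u$ with values in the space $X$ of continuous, edgewise $W^{1,p}$ functions such that
$$\int\partial_t\beta(v)\,\psi+\int[v_x]^\sigma\psi_x=\sum_jq_j\psi(j),\qquad\psi\in X .$$
Use Galerkin approximations with piecewise affine $u$, and test with $\psi=u_t$. This gives
$$\begin{aligned}\int\beta'\omega v_t^2+\frac d{dt}\Big(\frac1p\int\omega|v_x|^p-\sum_jq_ju(j)\Big)
={}&\frac1p\int\omega_t|v_x|^p-\int\beta'\omega_tvv_t-\sum_j\dot q_ju(j)\\&-\int[v_x]^\sigma(\omega_xv_t+\omega_tv_x+\omega_{xt}v).\end{aligned}$$
Since $2\sigma\le p$, the right side is at most $\frac12\int\beta'\omega v_t^2+C'(1+\|v\|_2^2+\|v_x\|_p^p)$. We add $\frac d{dt}\|v\|_2^2$ to both sides and apply Gronwall's lemma. This bounds $v_t$ in $L^2$ and $v$ in $L^\infty(W^{1,p})$, with constants that may depend on the protocol.

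A subsequence $v_n$ of the approximations converges uniformly to some $v$. Testing with the difference between $u_n$ and the interpolant of $u$ gives
$$\iint\omega\,\big([\partial_xv_n]^\sigma-[\partial_xv]^\sigma\big)(\partial_xv_n-\partial_xv)\to0 .$$
Hence the gradients converge in measure, and $v$ solves the weak equation. The proof of Proposition 1 applies unchanged to this equation and gives $v^-\le v\le v^+$. Thus $\rho=\beta(v)=v^{1/m}$ is a solution. $\square$

**Remark 1 (Interior regularity).** We use the following result [13, Theorem 1.14]. Let $p>1$, and let $A(t,x)$ lie between positive constants and be Hölder continuous in $x$, uniformly in $t$. Then every bounded weak solution of $\partial_tu=\operatorname{div}(A|Du|^{p-2}Du)$ has a locally Hölder continuous spatial gradient. This applies to (1) with $A=(m\rho^{m-1})^\sigma$, because $\rho\in L^\infty(W^{1,p})$. Hence $\partial_x\rho_e$ is continuous in $(t,x)$ inside each edge for $0<t<\tau$.

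## IV. A Maximum Principle for Nodal Mass

Fix a node and a solution on $[0,\tau]$, and let $\bar q=\max_{j,t}q_j^+$. For $z\in[0,\infty)^d$ define
$$u_k=\max_{e\in P_k}\rho_e,\qquad y_k=\frac{\mu_kz_k}{\bar w_k},\qquad W(t,z)=\sum_k\bar w_k\int_0^{y_k}u_k(t,x)\,dx .$$
When each port is a single pipe, $W$ is the mass of a star with arms of lengths $y_k$. The compressors only move mass within this star, so the ratios will not appear in the evolution of $W$.

Choose $\delta_0\le1$ such that $N^*(z)\le\delta_0$ implies $y_k\le\ell/2$ for all $k$. For $\Lambda>0$, set
$$\nu=\sigma/2,\qquad B(s)=\Lambda\int_0^s\exp(-\varsigma^\nu)\,d\varsigma .$$

**Proposition 3 (Mass maximum principle).** *There is $c_0=c_0(m,\sigma)>0$ such that the following holds at every non-pumping node. Let $0<\delta\le\delta_0$ and $c_0\Lambda^{m\sigma}\delta^{-\sigma/4}>\bar q$. On the set $N^*(z)\le\delta$, suppose that $W(t,z)\le B(N^*(z))$ when $t=0$ and when $N^*(z)=\delta$. Then $N(a(t))\le\Lambda$ on $[0,\tau]$.*

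*Proof:* *Step 1: evolution of $W$.* Write $g_e=\partial_x\rho_e^m$, and let $\hat g_k(t,x)$ be the largest $g_e(t,x)$ among the edges $e\in P_k$ with $\rho_e(t,x)=u_k(t,x)$. We claim that for almost every $t$,
$$\partial_tW(t,z)\le\bar q+\sum_k\bar w_k[\hat g_k(t,y_k)]^\sigma. \tag{4}$$
Define probability weights on $P_k$ by $\pi_e\propto w_e\exp(n\rho_e^m)$. By (1),
$$\partial_x\sum_e\pi_e[g_e]^\sigma=\sum_e\pi_e\,\partial_t\rho_e+n\operatorname{Cov}_\pi(g,[g]^\sigma)\ge\sum_e\pi_e\,\partial_t\rho_e .$$
The covariance is nonnegative because $[\cdot]^\sigma$ is increasing. At $x=0$ we have $\pi_e=w_e/\bar w_k$ by (3). Integrate over $(0,y_k)$, multiply by $\bar w_k$, sum over $k$, and use (2). As $n\to\infty$, the weights concentrate on the edges with $\rho_e=u_k$. Since $\partial_t\rho_e=\partial_tu_k$ almost everywhere on $\{\rho_e=u_k\}$, we obtain (4).

*Step 2: a first contact.* Suppose that $W-B\circ N^*$ is positive somewhere. Then its maximum over $z$ first reaches some small positive level at a time $t_*\in(0,\tau)$, at a point $z$ with $0<s:=N^*(z)<\delta$. We have
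$$\partial_{z_k}W=\mu_ku_k>0,\qquad \partial_{z_k}N^*=\mu_k(z_k/s)^{r'-1}.$$
The second expression vanishes when $z_k=0$, so at the maximum all $z_k$ are positive. The first-order condition is $u_k=B'(s)(z_k/s)^{r'-1}$. Because $(m-1)(r'-1)=2$, it gives
$$u_k(t_*,y_k)^{m-1}=B'(s)^{m-1}z_k^2/s^2. \tag{5}$$
Put $G_k=\bar w_k^{1/\sigma}\hat g_k(t_*,y_k)$. By Remark 1, $\hat g_k(\cdot,y_k)$ is upper semicontinuous. Since $W(t,z)<W(t_*,z)$ for $t<t_*$, inequality (4) implies
$$\sum_k[G_k]^\sigma\ge-\bar q. \tag{6}$$

*Step 3: second-order conditions.* Define $\eta>0$ by $(r'-1)\eta^2=2\nu s^\nu$. For $\xi\in[1,1+\eta]^d$, move each $z_k$ to $z_k(1+h\xi_k)$ with small $h\ge0$. In the resulting increment of $W$, replace $u_k$ by the density of an edge that attains $\hat g_k(t_*,y_k)$. This gives a $C^2$ lower bound for the increment, with the same first derivative at $h=0$. Since $\mu_k^2/\bar w_k=\bar w_k^{1/\sigma}$, its second derivative at $h=0$ is, by (5),
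$$\sum_k\frac{\xi_k^2z_k^2G_k}{mu_k^{m-1}}=\frac{s^2}{mB'(s)^{m-1}}\sum_k\xi_k^2G_k .$$
This cannot exceed the second derivative of $B\circ N^*$ along the same path. Taking means and variances with the probability weights $\mu_k(z_k/s)^{r'}$, the latter is
$$s^2B''(s)\langle\xi\rangle^2+(r'-1)sB'(s)\operatorname{Var}\xi\le-\tfrac\nu2s^{1+\nu}B'(s).$$
Here we used $B''=-\nu s^{\nu-1}B'$, $\langle\xi\rangle\ge1$ and $\operatorname{Var}\xi\le\eta^2/4$. Therefore
$$\sum_k\xi_k^2G_k\le-E,\qquad E=\tfrac{m\nu}2B'(s)^ms^{\nu-1}. \tag{7}$$

*Step 4: conclusion.* If $\sigma=1$, or if all $G_k\le0$, then (7) with $\xi=(1,\dots,1)$ gives $\sum_k[G_k]^\sigma\le-E^\sigma$. Otherwise $d=2$, since the node is not pumping, and we may assume $G_1>0$. The choice $\xi=(1+\eta,1)$ then gives $-G_2\ge(1+\eta)^2G_1+E$. In every case,
$$\sum_k[G_k]^\sigma\le-\big(1-(1+\eta)^{-2\sigma}\big)E^\sigma\le-c_0\Lambda^{m\sigma}s^{\nu/2-\sigma(1-\nu)}$$
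for a constant $c_0(m,\sigma)>0$. The exponent of $s$ is at most $-\sigma/4$, and $s<\delta\le1$. This contradicts (6).

Hence $W(t,z)\le B(N^*(z))\le\Lambda N^*(z)$. Letting $z\to0$ along rays gives $\sum_k\mu_ka_k(t)z_k\le\Lambda N^*(z)$ for all $z\ge0$. By duality, $N(a(t))\le\Lambda$. $\square$

**Theorem 4 (Protocol-independent bounds).** *Let $j$ be a non-pumping node.*

*(i) Every solution on $[0,\tau]$ satisfies*
$$\rho\le C\Big(\max\rho^0+\max_{t\le\tau}\int\rho(t)+\bar q^{\,1/(m\sigma)}\Big) \tag{8}$$
*on the half-edges adjacent to $j$. The constant $C$ depends only on the network, $m$ and $\sigma$, and not on $\tau$, the protocol or the boxes $\mathcal A$. If no node is pumping, (8) holds everywhere.*

*(ii) For every $\Lambda>N(a^0)$ there is $t_0>0$ such that, for every admissible protocol, $N(a(t))\le\Lambda$ at all times $t\le t_0$ at which the solution exists.*

*Proof:* (i) For $s\le1$ we have $B(s)\ge\Lambda s/3$. Also
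$$W(0,z)\le N(1,\dots,1)\,N^*(z)\max\rho^0,\qquad W(t,z)\le C\int\rho(t).$$
Proposition 3 thus applies with $\delta=\delta_0$ and with $\Lambda$ equal to the right side of (8), for $C$ large. This bounds the port densities at $j$. The midpoint of an edge can be regarded as a node with one port and no injection, so the same argument bounds the density there. Comparison with a constant on each half-edge completes the proof.

(ii) Fix $\Lambda'\in(N(a^0),\Lambda)$. Choose $\delta\le\delta_0$ so small that $c_0\Lambda^{m\sigma}\delta^{-\sigma/4}>\bar q$, that $\Lambda\exp(-\delta^\nu)>\Lambda'$, and that $W(0,z)\le\Lambda'N^*(z)$ for $N^*(z)\le\delta$. By Proposition 3, it suffices to show that
$$W(t,z)-W(0,z)\le B(\delta)-\Lambda'\delta$$
up to a time that is independent of the protocol. The right side is positive.

The total mass is determined by $\rho^0$ and $q$. So (i) gives a bound $\rho\le\bar\rho$ on the half-edges at $j$ for all protocols. On each half-edge take a profile $Z\ge(\rho^0)^m$ that is at least $\bar\rho^m$ at both ends, with $\int(Z^{1/m}-\rho^0)$ as small as we wish. For large $\gamma$ and $\gamma t\le1$, the function $(\exp(\gamma t)Z)^{1/m}$ is a supersolution of (1), and so it lies above $\rho$. Hence $\int(\rho(t)-\rho^0)^+$ over these half-edges tends to zero with $t$, uniformly in the protocol. This gives the required inequality. $\square$

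## V. Reachable Nodal Densities

We first describe the response of a long pipe at density $a$ when the density at its end is switched to $b$. In the next proposition $a$ and $b$ are scalars.

**Proposition 5 (Step response).** *For $a,b>0$ there is a monotone function $R_{a,b}$ on $[0,\infty)$, with $R_{a,b}(0)=b$ and $R_{a,b}(\infty)=a$, such that $R_{a,b}(x/t^{1/p})$ solves (1). Its inflow $-[\partial_x\rho^m]^\sigma$ at $x=0$ equals $S(a,b)t^{-\sigma/p}$. The function $S$ is continuous, strictly decreasing in $a$, homogeneous of degree $r\theta$, and zero for $a=b$. Moreover, $S=c_1[I]^\theta$ with a constant $c_1>0$, where*
$$b^r-a^r<I(a,b)<rb^{r-1}(b-a)\qquad\text{for }a\ne b. \tag{9}$$

*Proof:* Let $a\neq b$. Following [12], we regard the magnitude of the flux as a function of the density. On the side of $b$ that contains $a$, solve
$$F''(u)=-\frac mp\,u^{m-1}F^{-1/\sigma},\qquad F(b)=\lambda>0,\quad F'(b)=0 .$$
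For the purpose of shooting, freeze the coefficient $u^{m-1}$ below a positive level smaller than $\min(a,b)$.

The function $F$ is concave and reaches zero at a finite point $u_\lambda$. This point is continuous in $\lambda$, by concavity and by continuous dependence where $F>0$. For $\lambda_2>\lambda_1$, the difference $F_2-F_1$ is convex while it is positive and has zero slope at $b$, so it stays at least $\lambda_2-\lambda_1$. Thus $|u_\lambda-b|$ is strictly increasing in $\lambda$.

Multiplying the equation by $F'$ and integrating gives
$$F'(u)^2=\frac{2m}p\,D(u)\int_{F(u)}^\lambda f^{-1/\sigma}df, \tag{10}$$
where $D(u)$ is an average of the coefficient, with a positive weight, over the interval between $u$ and $b$. Separating variables and rescaling $F$ by $\lambda$, we find
$$\Big|\int_{u_\lambda}^br\sqrt{D(u)}\,du\Big|=(\lambda/c_1)^{1/\theta}$$
for a constant $c_1(m,\sigma)>0$. Hence $|u_\lambda-b|$ ranges over $(0,\infty)$, and exactly one $\lambda$ has $u_\lambda=a$. For this $\lambda$ the freezing plays no role.

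Set $S=\lambda\operatorname{sgn}(b-a)$ and $I=\int_a^br\sqrt D\,du$. Since $\sqrt{D(u)}$ lies strictly between $u^{r-1}$ and $b^{r-1}$, we obtain (9) for both signs of $b-a$. Monotonicity and continuity in $a$ follow from those of $u_\lambda$. Rescaling the equation for $F$ gives homogeneity, and with it joint continuity.

Since $1/\sigma\ge1$, (10) shows that $y=p|F'(u)|$ increases from $0$ to $\infty$ as $u$ moves from $b$ to $a$. The inverse function $R(y)$ satisfies $[(R^m)']^\sigma=-\operatorname{sgn}(b-a)F(R)$. Differentiating gives $([(R^m)']^\sigma)'=-yR'/p$, which is (1) in self-similar form. $\square$

We now fix a node $j$ with $d\ge2$ and hold the ratios at all other nodes constant.

**Definition 3 (Steps and chains).** For $a,b\in\mathcal K$, there is a *step* $a\to b$ if
$$\sum_k\bar w_kS(a_k,b_k)=0. \tag{11}$$
We write $a\rightsquigarrow b$ if finite chains of steps lead from $a$ to points $\lambda b$ with $\lambda$ arbitrarily close to $1$.

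Both relations are preserved when $a$ and $b$ are multiplied by the same positive number, so $\rightsquigarrow$ is transitive. For any $a,c\in\mathcal K$, the intermediate value theorem gives a step
$$a\to\lambda c\qquad\text{with}\qquad\min_ka_k/c_k\le\lambda\le\max_ka_k/c_k. \tag{12}$$

**Proposition 6 (Realization of chains).** *Let $a^0\rightsquigarrow b$, let $\alpha'\in\mathcal A$ be parallel to $b$, and let $\varepsilon>0$. Then some admissible protocol has a solution on an interval $[0,\tau]$, with $0<\tau<\varepsilon$, such that $a(\tau)=\lambda b$ and $|\lambda-1|<\varepsilon$. The protocol is constant at the other nodes. At $j$ it equals $\alpha^0$ near $t=0$ and $\alpha'$ near $t=\tau$.*

*Proof:* It suffices to treat a single step $a^0\to b$. Indeed, $\rho(\tau)$ is again a valid initial density, and the remaining steps of a chain can be multiplied by $\lambda$. We may take $\varepsilon<1/5$ and prove $|\lambda-1|\le5\varepsilon$.

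Let $\chi$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. Let $\rho^h$ be the solution for the protocol $\alpha^0+\chi(t/h)(\alpha'-\alpha^0)$. The variation of this protocol does not depend on $h$. By Proposition 2, the $\rho^h$ exist and are uniformly bounded on a common time interval, and $\rho^h(h)\to\rho^0$ in $L^1$ as $h\to0$.

On the edges of $P_k$, for $t>h$, define
$$\rho^\pm(t,x)=R_{(1\pm3\varepsilon)a^0_k,\,(1\pm4\varepsilon)b_k}\big(x/(t-h)^{1/p}\big).$$
These functions satisfy (1), and they satisfy (3) with ratios $\alpha'$. By (11), homogeneity, and strict monotonicity of $S$ in its first argument,
$$\pm\sum_k\bar w_kS\big((1\pm3\varepsilon)a_k^0,(1\pm4\varepsilon)b_k\big)>0 .$$
Their nodal fluxes carry the factor $(t-h)^{-\sigma/p}$, so they dominate $q_j$ for small $t$. Hence $\rho^+$ is a supersolution and $\rho^-$ is a subsolution for small $t$.

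Choose $\delta\le\ell/2$ such that $|\rho_e^0/a_k^0-1|\le\varepsilon$ on $[0,\delta]$ for $e\in P_k$. By Proposition 2 we can then choose $t_1<\varepsilon$, independent of $h$, such that for $h<t\le t_1$ the functions $\rho^\pm$ are barriers as above and
$$\rho^-(t,\delta)\le(1-2\varepsilon)a_k^0\le\rho_e^h(t,\delta)\le(1+2\varepsilon)a_k^0\le\rho^+(t,\delta).$$
As $t\downarrow h$, the barriers tend in $L^1$ to the constants $(1\pm3\varepsilon)a_k^0$. Proposition 1 on the star of radius $\delta$ therefore gives
$$\sup_{h<t\le t_1}\int_{x<\delta}\big((\rho^h-\rho^+)^++(\rho^--\rho^h)^+\big)\to0\qquad(h\to0). \tag{13}$$

It remains to pass to values at the node. For $t\ge h$, test (1) with $\zeta(x)^p(\rho_e^h/\alpha_k')^m$, where $\zeta$ is a cutoff equal to $1$ on $[0,\delta/2]$ and to $0$ at $\delta$. This test function is continuous at $j$. Young's inequality and the uniform bound on $\rho^h$ give
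$$\int_h^{t_1}\!\int_{x<\delta/2}|\partial_x(\rho^h)^m|^p\le C,$$
with $C$ independent of $h$. We can thus select times $\tau_h\in[t_1/2,t_1]$ at which the functions $\rho^h(\tau_h)$ are equicontinuous on $[0,\delta/2]$. The barriers at these times are also equicontinuous for small $h$. So the integrand in (13) at $t=\tau_h$ tends to zero uniformly on $[0,\delta/2]$. For small $h$ we obtain $(1-5\varepsilon)b\le a(\tau_h)\le(1+5\varepsilon)b$, and $a(\tau_h)$ is parallel to $b$ by (3). $\square$

**Proposition 7 (Endpoints of chains).** *Let $d\ge2$ and $a,b\in\mathcal K$. At a non-pumping node, $a\rightsquigarrow b$ whenever $N(b)\le N(a)$. At a pumping node, $a\rightsquigarrow b$ always.*

*Proof:* *Non-pumping nodes.* Equation (11) reads $\sum_k[\mu_kI(a_k,b_k)]^\theta=0$. When $\theta=1$ or $d=2$, it is equivalent to $\sum_k\mu_kI(a_k,b_k)=0$. By (9), a step $a\to b$ with $b\neq a$ then satisfies
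$$0<N(a)^r-N(b)^r\le C|b-a|^2, \tag{14}$$
where $C$ is uniform on compact subsets of $\mathcal K$. Together with (12), this shows that distinct points $c,c'$ of the compact set $\mathcal K\cap\{N=1\}$ admit a step
$$c\to\lambda c'\qquad\text{with}\qquad 1-C|c-c'|^2\le\lambda<1 .$$

Project the segment from $a$ to $b$ onto $\{N=1\}$, and follow it in $n$ steps of size $O(1/n)$. The product of the factors $\lambda$ is $1-O(1/n)$, so $a\rightsquigarrow N(a)b/N(b)$. Next, a round trip from the direction of $b$ to a nearby direction multiplies the state by a factor that is less than $1$ and arbitrarily close to $1$. The powers of such factors are dense in $(0,1)$. This proves the first claim.

*Pumping nodes.* Now $\theta<1$ and $d\ge3$. The set
$$\Xi=\Big\{\xi\in\mathbb R^d:\ \sum_k[\mu_k\xi_k]^\theta=0\Big\}$$
is closed under multiplication by real numbers. It contains the vectors $\mathbf e_k/\mu_k-\mathbf e_l/\mu_l$, which span the hyperplane $\sum_k\mu_k\xi_k=0$. It also contains
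$$2^{1/\theta}\mathbf e_1/\mu_1-\mathbf e_2/\mu_2-\mathbf e_3/\mu_3,$$
which lies outside that hyperplane because $2^{1/\theta}\ne2$. Hence $\Xi$ spans $\mathbb R^d$.

Fix an interior point $c$ of $\mathcal K$, and take powers of vectors componentwise. Write $c^r=\xi^{(1)}+\dots+\xi^{(d)}$ with $\xi^{(i)}\in\Xi$. For a fixed sign and small $h>0$, the points
$$c^{(i)}=\big(c^r\pm h(\xi^{(1)}+\dots+\xi^{(i)})\big)^{1/r},\qquad 0\le i\le d,$$
lie in $\mathcal K$. They lead from $c^{(0)}=c$ to $c^{(d)}=(1\pm h)^{1/r}c$. By (9), $I(a_k,b_k)=b_k^r-a_k^r+O(|b_k-a_k|^2)$. For fixed $\eta\ne0$ and $h\to0$, we therefore have
$$\sum_k\bar w_kS\big(c_k^{(i-1)},(1+\eta h)^{1/r}c_k^{(i)}\big)=c_1h^\theta\Big(\sum_k\big[\mu_k(\pm\xi_k^{(i)}+\eta c_k^r)\big]^\theta+o(1)\Big).$$
The last sum has the sign of $\eta$, because $\pm\xi^{(i)}\in\Xi$. By the intermediate value theorem there is a step $c^{(i-1)}\to(1+o(h))c^{(i)}$.

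Concatenating these steps gives a chain from $c$ to $(1\pm h/r+o(h))c$. The powers of these factors are dense in $(0,\infty)$, so $c\rightsquigarrow\lambda c$ for every $\lambda>0$. By (12), one step leads from $a$ to the ray through $c$, and one step leads from that ray to the ray through $b$. Hence $a\rightsquigarrow b$. $\square$

**Definition 4 (Instant reachability).** A vector $b\in\mathcal K$ is *instantly reachable* at $j$ if, for every $\varepsilon>0$, some admissible protocol has a solution on an interval $[0,\tau]$ with $\tau<\varepsilon$ and $|a(\tau)-b|<\varepsilon$. The protocol may vary at all nodes.

**Theorem 8 (Reachable densities).** *At a node with $d\ge2$, the set of instantly reachable vectors is*
$$\{b\in\mathcal K:\ N(b)\le N(a^0)\}$$
*if $\sigma=1$ or $d=2$. It is the whole cone $\mathcal K$ if $\sigma<1$ and $d\ge3$.*

*Proof:* These vectors are reachable by Propositions 6 and 7. In the first case, Theorem 4(ii) excludes all others. $\square$

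**Theorem 9 (Vacuum and blow-up).** *Let $j$ be a node with $d\ge2$, and let $\varepsilon>0$. There are a time $T^*\in(0,\varepsilon)$ and a protocol with values in the boxes $\mathcal A$ such that the following hold. The protocol is constant at the other nodes, smooth on $[0,T^*)$, continuous on $[0,T^*]$, and within $\varepsilon$ of $\alpha^0$. Its solution exists on every $[0,\tau]$ with $\tau<T^*$, and*
$$\liminf_{t\uparrow T^*}\rho_j(t)=0 .$$
*If $j$ is pumping, the protocol can be chosen so that also $\limsup_{t\uparrow T^*}\rho_j(t)=\infty$.*

*Proof:* We may assume $\varepsilon<T$. Let $\mathcal A_n$ be the intersection of $\mathcal A$ with the cube of radius $2^{-n}\varepsilon$ about $\alpha^0$. This is again a box in which at most one interval is a point, so Propositions 6 and 7 apply to it.

At stage $n$, use them with $\alpha'=\alpha^0$ to bring $\rho_j$ below $1/n$ in a time shorter than $2^{-n}\varepsilon$. At a pumping node, use the even stages to bring $\rho_j$ above $n$ instead. Each stage equals $\alpha^0$ near its endpoints, so the concatenation is smooth before the total time $T^*$. It tends to $\alpha^0$ as $t\uparrow T^*$. $\square$

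**Remark 2.** These effects depend on the nonlinearity. For $m=\sigma=1$, the sum $\sum_ew_e\rho_e(t,x)$ solves the heat equation near $j$ with prescribed flux $q_j$. The ratios at $j$ appear in neither this equation nor its condition at $x=0$.

## VI. Application to Robust Optimal Control

### A. Amplitude Tolerances Cannot Be Certified

The robust formulation in [2] enforces $\rho_{\min}\le\rho_j\le\rho_{\max}$ for a continuum of injections by checking two of them. The analogous problem with an amplitude tolerance on the ratios has no feasible point.

**Corollary 10 (Robust infeasibility).** *Let $\alpha^*$ be a smooth positive nominal protocol with $\alpha^*(0)=\alpha^0$, and let $\varepsilon>0$. Suppose that every compressor may deviate from $\alpha^*$ by any smooth error of magnitude at most $\varepsilon$. At a node with $d\ge2$, every lower limit $\rho_{\min}>0$ is violated for some error. At a pumping node, so is every finite upper limit $\rho_{\max}$.*

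*Proof:* For a short time, the band around $\alpha^*$ contains a fixed box $\mathcal A$ about $\alpha^0$. Apply Theorem 8 to this box. $\square$

An uncertainty model for the actuators must therefore restrict their variation in time as well as their amplitude. By Proposition 2, a bound on the total variation restores two-sided density bounds on a short interval.

### B. Turbulent Isothermal Gas

For $m=2$ and $\sigma=1/2$ we have $r=3/2$, and $\mu_k=\kappa_e$ when the port $P_k$ is a single pipe $e$. At a compressor between two pipes, the quantity that cannot be raised instantly is
$$\kappa_{\rm in}\,\rho_{\rm in}^{3/2}+\kappa_{\rm out}\,\rho_{\rm out}^{3/2}.$$
Suppose that the two pipes are identical, that both start at density $\rho^0$, and that the ratio ranges over $[1,\bar\alpha]$ with $\bar\alpha>1$. By Theorem 8, the largest instantly reachable discharge density is
$$\Big(\frac{2}{1+\bar\alpha^{-3/2}}\Big)^{2/3}\rho^0<2^{2/3}\rho^0 .$$
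By (14), a single step to the extreme ratio $\bar\alpha$ stops strictly short of this value. If a third pipe with its own compressor is attached to the node, there is no finite bound, however narrow the two ratio intervals are.

## VII. Conclusions

For power-law dissipative flows with $m>1$ and $0<\sigma\le1$, we have determined the nodal densities that bounded compression ratios can produce in arbitrarily short time. A maximum principle for the nodal mass gives protocol-independent upper bounds under laminar friction and at nodes with at most two ports. At all other nodes, arbitrarily small actuator errors can cause blow-up. No node with two or more ports has a protocol-independent positive lower bound.

The singular protocols act on ever shorter time scales and reverse the flow through the actuators. In a physical pipeline, inertia and check valves would intervene. The results thus describe the friction-dominated model and show that robust formulations based on it need further constraints on the actuators. We have not determined the modulus of continuity of the ratios that separates boundedness from blow-up.

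## References

[1] M. Vuffray, S. Misra, and M. Chertkov. Monotonicity of dissipative flow networks renders robust maximum profit problem tractable: general analysis and application to natural gas flows. arXiv:1504.00910, 2015.

[2] A. Zlotnik, S. Misra, M. Vuffray, and M. Chertkov. Monotonicity of actuated flows on dissipative transport networks. arXiv:1511.07585, 2015.

[3] S. Misra, M. Vuffray, A. Zlotnik, and M. Chertkov. Monotone order properties for control of nonlinear parabolic PDE on graphs. arXiv:1601.05102, 2016.

[4] S. Misra, M. Vuffray, and A. Zlotnik. Monotonicity properties of physical network flows and application to robust optimal allocation. arXiv:2007.10271, 2020.

[5] J. M. Mazón and J. Toledo. Doubly nonlinear diffusion equations on metric graphs. arXiv:2604.12589, 2026.

[6] W. Arendt, D. Dier, and M. Kramar Fijavž. Diffusion in networks with time-dependent transmission conditions. arXiv:1303.4951, 2013.

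[7] P. Étoré and M. Martinez. Time inhomogeneous stochastic differential equations involving the local time of the unknown process, and associated parabolic operators. arXiv:1608.07149, 2016.

[8] L. S. Baker, S. Shivakumar, D. Armbruster, R. B. Platte, and A. Zlotnik. Linear system analysis and optimal control of natural gas dynamics in pipeline networks. arXiv:2305.06658, 2023.

[9] J. L. Vázquez. Symmetrization and mass comparison for degenerate nonlinear parabolic and related elliptic equations. *Advanced Nonlinear Studies*, 5, 2005.

[10] B. Andrews and J. Clutterbuck. Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable. *Journal of Differential Equations*, 246, 2009.

[11] J. Crank. *The Mathematics of Diffusion*, 2nd edition. Clarendon Press, Oxford, 1975.

[12] J. R. Philip. On solving the unsaturated flow equation: 1. The flux-concentration relation. *Soil Science*, 116, 1973.

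[13] V. Bögelein, F. Duzaar, U. Gianazza, N. Liao, and C. Scheven. Hölder continuity of the gradient of solutions to doubly non-linear parabolic equations. arXiv:2305.08539, 2023.
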